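# The Price of Continuous Subspace Selection on Fixed-Rank Matrix Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves sharp limits on removing the discontinuities from randomized subspace methods on manifolds of rank-$r$ matrices. A recent scheme draws from $O(r^2)$ subspaces, brings at most one new column into each factor per step, and depends only on the current matrix outside a null set. We consider finite lists of continuously varying subspaces that span at every point. The subspaces may overlap and need not be defined everywhere. Let $r\ge2$, and let $n$ be the smaller matrix dimension.

First, if $n\ge r(r+1)/2+2$, then on every fiber-bundle lift with fewer than $r(r-1)/2$ extra dimensions, one-column steps require $n-O(r^2)$ subspaces. This is sharp in both parameters: $n$ subspaces suffice without a lift, and $r$ suffice with $r(r-1)/2$ extra dimensions. Second, without a lift, a list of size independent of $n$ exists exactly when steps may bring in $\varrho(r)$ new columns. Here $\varrho(r)$ is the largest integer at most $r$ that equals $2$ or twice a prime power. The two constructions without a lift use subspaces defined on open subsets, selected with smoothly vanishing probabilities.

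## 1 Introduction

This paper establishes limits on subspace methods for the problem

$$\min_{X\in M} f(X), \tag{1}$$

where $M$ is the manifold $\mathbb R^{m\times n}_r$ of rank-$r$ matrices or the manifold $\mathbb S^{n,r}_+$ of rank-$r$ positive semidefinite (PSD) matrices. Throughout, $m\ge n>r\ge2$, with $m=n$ in the PSD case.

Euclidean coordinate descent draws its search spaces from one fixed list (Nesterov, 2012). Tangent Subspace Descent (TSD), due to Gutman & Ho-Nguyen (2023), extends the idea to manifolds, where the list must move with the iterate. Smoothly moving lists are known for the orthogonal group (Shalit & Chechik, 2014), Stiefel manifolds (Gutman & Ho-Nguyen, 2023) and positive definite matrices (Darmwal & Rajawat, 2023). For $\mathbb S^{n,r}_+$, Han et al. (2024) use coordinates of a factor, so their subspaces depend on more than the matrix itself.

Our starting point is *Randomized Subspace Methods for Optimization on Fixed-Rank Matrix Manifolds*, cited below as RSM. Its rule has $O(r^2)$ subspaces. Its steps have *width* one, meaning that they bring at most one new direction into the column and row spaces. It also depends only on the current matrix, except at repeated singular values, where it is not continuous. RSM proves that this particular rule is not smooth for $r>2$. We ask what any continuous replacement must give up, and answer along two directions.

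First (*the size of the lift*), RSM works on a total space with $r(r-1)/2$ more dimensions than $M$. We show that smaller lifts give essentially no help: for large $n$, continuous width-one rules on them still need $n-O(r^2)$ subspaces. No symmetry of the lift is assumed.

Second (*the width of a step*), on $M$ itself the least width compatible with a bounded number of subspaces is exactly

$$\varrho(r):=\max\{2p^a\le r:\ p\text{ prime},\ a\ge0\}.$$

Thus ranks $10$ and $16$ force steps of full width, while rank $13$ permits width $10$ and no less. In general $r-\varrho(r)=O(r^{0.525})$, by Baker et al. (2001).

| Rule | Subspaces | Width | Extra dimensions |
|---|---|---|---|
| RSM (continuous only outside a null set) | $O(r^2)$ | $1$ | $0$ |
| Proposition 4.3(1) | $r$ | $1$ | $\mathbf{r(r-1)/2}$ |
| Proposition 4.3(2) | $\mathbf n$ | $1$ | $0$ |
| Proposition 5.5 | $O(r^{1.525})$ | $\boldsymbol{\varrho(r)}$ | $0$ |

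For fixed $r$ and large $n$, each bold entry is optimal given the rest of its row, up to an additive $r$ for the entry $n$.

The closest topological work concerns fields of quadratic forms on Grassmannians. Dol'nikov & Karasev (2011) show that finitely many such fields are simultaneously round somewhere when the rank is $2p^a$ and the ambient dimension is large. Burago et al. (2010) give counterexamples to roundness in odd rank, using degree-zero maps of Floyd and of Hsiang & Hsiang (1967). Our width theorem uses the group chosen by the former, and extends the latter construction by adapting an idea of Avvakumov et al. (2019). Our theorem on lifts adapts the classical dimension bound for almost free group actions (see Allday & Puppe, 1993) to a fiber on which no group acts. Counting domains of continuity goes back to Schwarz (1966) and Smale (1987).

In Section 2, we define width and lifts. In Section 3, we define the rules under study and state the main theorems. Sections 4 and 5 treat lifts and width, each giving a lower bound followed by matching constructions. Section 6 records the consequences for TSD and the limits of the results. Proofs are in the appendices.

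## 2 Preliminaries: Widths and Lifts

Write $X=UPV^\top$ with $U\in\mathrm{St}(m,r)$, $V\in\mathrm{St}(n,r)$ and $P\in\mathbb S^r_{++}$, where $V=U$ in the PSD case. The tangent space $T_XM$ consists of the matrices $Z$ with $(I-UU^\top)Z(I-VV^\top)=0$. In the PSD case $Z$ must also be symmetric. The *width* of $Z$ is

$$w(Z):=\max\left\{\operatorname{rank}\big((I-UU^\top)Z\big),\ \operatorname{rank}\big(Z(I-VV^\top)\big)\right\}.$$

Width involves neither a metric nor a retraction. Suppose that along a curve $X(t)$ with $X(0)=X$, the column and row spaces each share at least $r-k$ dimensions with those of $X$. Then $(I-UU^\top)X(t)/t$ and $X(t)(I-VV^\top)/t$ have rank at most $k$, so $w(X'(0))\le k$. Hence lower bounds on width apply to every way of updating $k$ columns of the factors.

A *lift* is a smooth fiber bundle $\pi:\widetilde M\to M$ with nonempty fiber. Its *excess* is $d:=\dim\widetilde M-\dim M$. Examples include the identity map and every Riemannian quotient map with complete total space (Hermann, 1960). We set

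$$D:=r(r-1)/2=\dim O(r).$$

The *product lift* of RSM is the Riemannian quotient map

$$\mathrm{St}(m,r)\times\mathbb S^r_{++}\times\mathrm{St}(n,r)\to M,\qquad (U,P,V)\mapsto UPV^\top.$$

In the PSD case the third component is omitted, here and below. The fibers are the orbits of the free isometric action $(U,P,V)\mapsto(UW,W^\top PW,VW)$ of $O(r)$, so the excess is $D$.

Tangent vectors of the product lift have the form $\xi=(UA_1+U^\perp B_1,\ \Delta,\ VA_2+V^\perp B_2)$. The components $B_1,B_2$ carry the Frobenius metric, are orthogonal to the other components, and vanish on vertical vectors. Differentiating $UPV^\top$ shows that $Z=d\pi(\xi)$ satisfies

$$(I-UU^\top)Z=U^\perp B_1PV^\top,\qquad Z(I-VV^\top)=UPB_2^\top (V^{\perp})^\top. \tag{2}$$

All cohomology groups have rational coefficients.

## 3 Tangent Subspace Descent via Finite Catalogs

At each iterate, TSD draws a subspace and moves along the projection of the negative gradient onto it. The next definition describes the available subspaces.

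**Definition 3.1** (Catalog). A *catalog of size $N$* on a lift is a list $(O_\alpha,S_\alpha)$, $\alpha\in[N]$, with the following properties.

1. Each $O_\alpha\subseteq\widetilde M$ is an arbitrary subset.
2. The subspace $S_\alpha(x)\subseteq T_x\widetilde M$ is continuous in $x\in O_\alpha$, meaning that its orthogonal projector in a fixed Riemannian metric is continuous.
3. For every $x\in\widetilde M$, we have $\sum_{\alpha:\,x\in O_\alpha}d\pi_x(S_\alpha(x))=T_{\pi(x)}M$.

Its *width* is the largest width of a vector in any $d\pi_x(S_\alpha(x))$.

If item 3 fails at $x$, some objective has a nonzero differential that annihilates every available direction, and TSD stalls there. Since the sets $O_\alpha$ are arbitrary, the definition also covers rules with finitely many continuous branches. The size then counts the subspaces in all branches.

Our constructions have more structure. On a Riemannian quotient, a *smoothly weighted rule* is a catalog of smooth horizontal distributions on open sets $O_\alpha$, together with smooth selection probabilities $p_\alpha$. We require that $p_\alpha$ vanish outside $O_\alpha$, and that $p_\alpha\operatorname{Proj}_{S_\alpha}$ extend smoothly by zero. A rule has *norm constant* $C$ if

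$$\sum_\alpha p_\alpha(x)\,\|\operatorname{Proj}_{S_\alpha(x)}\xi\|_x^2\ge C^2\|\xi\|_x^2\quad\text{for all $x$ and all horizontal }\xi. \tag{3}$$

This is Assumption 3.2 of RSM, imposed for all objectives. Smoothness in the sense of RSM requires a single globally defined orthogonal decomposition. Our lower bounds include that case.

**Theorem 3.2** (Threshold for the Excess). *Suppose $n\ge r+D+2$.*

1. *On any lift of excess $d<D$, every catalog of width at most one has size*
$$N\ge n-r-\frac{d+1}{2}.$$
*In particular, $N\ge n-r$ on $M$ itself.*
2. *There are smoothly weighted rules of width one with $C^2=1/r$, of size $n$ on $M$ and of size $r$ on the product lift. The latter is a globally defined orthogonal decomposition.*

**Theorem 3.3** (Threshold for the Width). *Let $s:=r-\varrho(r)$.*

1. *For every $N$ there is $n_0(r,N)$ such that, whenever $m\ge n\ge n_0(r,N)$, every catalog of size at most $N$ on $M$ has width at least $\varrho(r)$.*
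2. *For all $m\ge n>r$, there is a smoothly weighted rule on $M$ with width at most $\varrho(r)$, size at most $\max\{1,8sr\}$, and $C^2=1/2$.*

Both lower bounds begin by encoding subspaces as polynomials. For $x\in O_\alpha$, let $\Pi_x$ be the orthogonal projector onto the column space of $\pi(x)$, and set

$$\mathcal B_\alpha(x):=\{(I-\Pi_x)\,d\pi_x(\xi):\ \xi\in S_\alpha(x)\}\subseteq\mathbb R^{m\times n}.$$

**Lemma 3.4** (Test Forms; proof in Appendix A). *For a catalog of width at most $k$, there are homogeneous polynomials $\phi_\alpha(x,\cdot)$ of degree $2k+2$ on $\mathbb R^n$, with coefficients continuous in $x\in O_\alpha$, such that:*

1. *$\phi_\alpha(x,v)=0$ if and only if $\dim\mathcal B_\alpha(x)v\le k$.*
2. *$\phi_\alpha(x,\cdot)$ vanishes at some nonzero vector of every subspace of dimension greater than $k$.*
3. *If $k=1$, then $\phi_\alpha(x,v)=\langle c,v\rangle^4$ for some $c\in\mathbb R^n$, possibly zero, depending on $\alpha$ and $x$.*

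*Moreover, for every $x\in\widetilde M$ and every nonzero $v$ in the row space of $\pi(x)$,*

$$\sum_{\alpha:\,x\in O_\alpha}\dim\mathcal B_\alpha(x)v\ge n-r. \tag{4}$$

The next lemma handles the arbitrary domains $O_\alpha$.

**Lemma 3.5** (Globalization; proof in Appendix A). *Let a compact Lie group $G$ act on a manifold $E$ and orthogonally on a Euclidean space $\mathcal V$. Let $F:A\to\mathcal V$ be continuous and equivariant on an invariant subset $A\subseteq E$. There is a continuous equivariant map $\widehat F:E\to\mathcal V$ that is nonzero wherever $F$ is defined and nonzero.*

## 4 The Smallest Lift for Width-One Steps

In this section, we establish Theorem 3.2. Proofs are in Appendix B.

### 4.1 Lower Bound via Euler Classes

For $U\in\mathrm{St}(n,r)$, let $X(U)\in M$ be $UU^\top$ with $m-n$ zero rows appended. Given a lift of excess $d$, define

$$E:=\{(U,x)\in\mathrm{St}(n,r)\times\widetilde M:\ \pi(x)=X(U)\}.$$

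This is a bundle over $\mathrm{St}(n,r)$ with $d$-dimensional fiber. The group $SO(r)$ acts freely on it by $(U,x)\mapsto(Ug,x)$.

Put $\ell:=\lfloor r/2\rfloor$. Let $T\subseteq SO(r)$ be the maximal torus whose $j$th circle rotates columns $2j-1$ and $2j$. The principal bundle $E\to E/T$ has Euler classes $z_1,\dots,z_\ell\in H^2(E/T)$, one for each circle.

**Lemma 4.1** (Vanishing of Euler Class Powers). *If the lift carries a catalog of width at most one and size $N<n-r$, then $z_j^N=0$ for every $j\in[\ell]$.*

**Proposition 4.2** (Dimension of the Fiber). *Suppose $n\ge r+D+2$, $N\ge1$ and $2N+d\le2(n-r-1)$. If $z_j^N=0$ for every $j\in[\ell]$, then $d\ge D$.*

If a catalog of width at most one has $N<n-r-(d+1)/2$, then $N<n-r$ and $2N+d\le2(n-r-1)$. The two results give $d\ge D$, which proves Theorem 3.2(1).

### 4.2 Matching Horizontal Subspace Decompositions

On the product lift, an orthogonal projector $R$ of $\mathbb R^r$ defines the horizontal subspace

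$$\mathcal S(R):=\{(U^\perp B_1,0,V^\perp B_2):\ B_1R=B_1,\ B_2R=B_2\}.$$

Let $\mathcal K$ consist of the horizontal vectors with $B_1=B_2=0$. By (2), the subspace $\mathcal K\oplus\mathcal S(R)$ has width at most $\operatorname{rank}R$.

**Proposition 4.3** (Width-One Rules). *Each of the following is a smoothly weighted rule of width one with $C^2=1/r$.*

1. *On the product lift, draw uniformly from the orthogonal decomposition*
$$\mathcal K\oplus\mathcal S(e_1e_1^\top),\quad \mathcal S(e_2e_2^\top),\quad\dots,\quad \mathcal S(e_re_r^\top).$$
2. *For $j\in[n]$, let $v_j:=V^\top e_j$. Draw $\mathcal K\oplus\mathcal S(v_jv_j^\top/\|v_j\|^2)$, defined where $v_j\ne0$, with probability $\|v_j\|^2/r$. This rule descends to $M$.*

This proves Theorem 3.2(2). The first rule uses the column blocks of Gutman & Ho-Nguyen (2023). The probabilities in the second are the usual normalized leverage scores.

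## 5 The Smallest Width Without a Lift

In this section, we establish Theorem 3.3. Proofs are in Appendix C.

### 5.1 Lower Bound via Symmetry

A compact Lie group is *$p$-toral* if it is an extension of a finite $p$-group by a normal torus. We use the following known result.

**Theorem 5.1** (Bartsch (1993); see Dol'nikov & Karasev (2011, Lemma 1)). *Let $G$ be $p$-toral, and let $\mathcal V$ be a finite-dimensional representation with no nonzero invariant vector. There is $c(G,\mathcal V)$ such that every continuous equivariant map from a $c(G,\mathcal V)$-connected free $G$-manifold to $\mathcal V$ has a zero.*

We apply it to find a point where all test forms are invariant under a group acting irreducibly on $\mathbb R^{\varrho(r)}$. Each form then vanishes on a whole basis.

**Proposition 5.2** (A Poorly Covered Direction). *Given $r$ and $N$, the following holds for all sufficiently large $n$ and all $m\ge n$. For every catalog on $M$ of size $N$ and width less than $\varrho(r)$, there are $X\in M$ and a nonzero $v$ in its row space such that $\dim\mathcal B_\alpha(X)v<r^2$ whenever $X\in O_\alpha$.*

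This contradicts (4) once $n-r\ge Nr^2$, and proves Theorem 3.3(1).

### 5.2 Matching Horizontal Subspace Decompositions

Let $\mathrm{Gr}(m,t)$ be the Grassmannian of $t$-dimensional subspaces of $\mathbb R^m$. An *operator field* assigns to each $F\in\mathrm{Gr}(m,t)$ a symmetric operator on $F$, continuously in $F$.

**Lemma 5.3** (Four Fields). *Suppose $m\ge t\ge3$ and $t$ is not of the form $2p^a$. There are four PSD operator fields on $\mathrm{Gr}(m,t)$, each everywhere of rank at most $t/2$, with no common zero.*

Applying this lemma in dimensions $r,r-1,\dots,\varrho(r)+1$ gives the next result.

**Proposition 5.4** (Balanced Splittings). *Suppose $s=r-\varrho(r)\ge1$. Then $\mathrm{Gr}(m,r)$ is covered by at most $4sr$ open sets $\Omega_\nu$, each carrying a smoothly varying subspace $A_\nu(F)\subseteq F$ of constant dimension between $s$ and $\varrho(r)$.*

**Proposition 5.5** (A Rule of Optimal Width). *Let $\{\psi_\nu\}$ be a smooth partition of unity subordinate to this cover. At $X=UPV^\top$ with column space $F$, let $R_\nu:=U^\top\operatorname{Proj}_{A_\nu(F)}U$. Draw each of*

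$$\mathcal S(R_\nu)\qquad\text{and}\qquad\mathcal K\oplus\mathcal S(I-R_\nu)$$

*with probability $\psi_\nu(F)/2$. This defines a smoothly weighted rule on $M$ with width at most $\varrho(r)$, size at most $8sr$, and $C^2=1/2$.*

When $s=0$, the single subspace $T_XM$ suffices. This proves Theorem 3.3(2).

## 6 Consequences for Complexity

The iteration bound in Theorem 3.3 of RSM is proportional to $C^{-2}$, which is $O(r^2)$ for the rule given there. Consider instead a continuous, globally defined orthogonal decomposition of the horizontal space into $N$ nonzero subspaces. Testing (3) on the least likely subspace gives $C^{-2}\ge N$. We obtain the following.

**Corollary 6.1** (Rules That Are Smooth in the Sense of RSM). *For such decompositions, with any selection probabilities:*

1. *If the width is at most one, the lift has excess $d<D$, and $n\ge r+D+2$, then $C^{-2}\ge n-r-(d+1)/2$.*
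2. *On $M$ itself, if $r$ is fixed and the width is less than $\varrho(r)$, then $C^{-2}\to\infty$ as $n\to\infty$.*

The results have the following limits.

- Corollary 6.1 bounds the constant in the TSD guarantee, rather than the iteration count on a given objective.
- The lower bounds concern finite catalogs that span everywhere. They do not exclude sampling from a continuum of subspaces, or ignoring a null set.
- We give no explicit value of $n_0(r,N)$, and Proposition 5.5 is an existence result. Width also does not measure the cost of a step within $\mathcal K$.
- We do not determine the least excess for widths strictly between $1$ and $\varrho(r)$.

## A Supplement to Section 3

*Proof of Lemma 3.4.* Define $L_{x,v}:T_x\widetilde M\to\mathbb R^m$ by $L_{x,v}\xi=(I-\Pi_x)d\pi_x(\xi)v$, and set

$$\Gamma(x,v):=L_{x,v}\operatorname{Proj}_{S_\alpha(x)}L_{x,v}^*.$$

This PSD matrix is quadratic in $v$, continuous in $x\in O_\alpha$, and has range $\mathcal Bv$, where $\mathcal B:=\mathcal B_\alpha(x)$. Let $\phi_\alpha(x,v)$ be the sum of its principal minors of order $k+1$.

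1. This sum is the $(k+1)$st elementary symmetric function of the nonnegative eigenvalues of $\Gamma$. It vanishes exactly when $\operatorname{rank}\Gamma\le k$.

2. We use an argument of Flanders (1962). Restrict the matrices in $\mathcal B$ to the given subspace, and choose $B_0$ whose restriction has maximal rank $t\le k$. In that subspace, choose $v\ne0$ with $B_0v=0$, and $y_1,\dots,y_t$ with $B_0y_1,\dots,B_0y_t$ independent.

   Suppose $Bv$ lies outside the span of the $B_0y_j$ for some $B\in\mathcal B$. For small $\varepsilon\ne0$, the vectors $(B_0+\varepsilon B)y_j$ and $(B_0+\varepsilon B)v=\varepsilon Bv$ are then independent. This contradicts maximality, so $\dim\mathcal Bv\le t\le k$.

3. If $\phi_\alpha(x,\cdot)\equiv0$, take $c=0$. Otherwise $\mathcal B$ contains two rank-one matrices with different images. Two such matrices have the same kernel, since their sum has rank at most one. Any other nonzero element has an image different from that of one of these two, and so shares the kernel.

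   Thus every element has the form $uc_0^\top$ for a fixed $c_0$. It follows that $\Gamma(x,v)=\langle c_0,v\rangle^2\Gamma_0$ with $\Gamma_0\succeq0$. Rescaling $c_0$ proves the claim.

To prove (4), take $u\in\ker\Pi_x$. The matrix $Z=uv^\top$, or $Z=uv^\top+vu^\top$ in the PSD case, is tangent and satisfies $(I-\Pi_x)Zv=\|v\|^2u$. By the spanning property, the spaces $\mathcal B_\alpha(x)v$ therefore span $\ker\Pi_x$, which has dimension $m-r\ge n-r$. $\square$

*Proof of Lemma 3.5.* Replace $A$ by its invariant subset $\{F\ne0\}$. If this is empty, take $\widehat F=0$. Fix a distance inducing the topology of $E$. Each $a\in A$ has a radius $\varepsilon_a>0$ such that $\langle F(x),F(a)\rangle>0$ for all $x\in A$ with $\operatorname{dist}(x,a)<\varepsilon_a$. Countably many of these open balls, with centers $a_j$, cover $A$. The map

$$H(x):=\sum_j2^{-j}\max\left\{0,\,1-\frac{\operatorname{dist}(x,a_j)}{\varepsilon_{a_j}}\right\}\frac{F(a_j)}{\|F(a_j)\|}$$

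is continuous on $E$, and $\langle H,F\rangle>0$ on $A$. Its Haar average $\widehat F(x):=\int_Gg^{-1}H(gx)\,dg$ is continuous and equivariant. For $x\in A$,

$$\langle\widehat F(x),F(x)\rangle=\int_G\langle H(gx),F(gx)\rangle\,dg>0.\qquad\square$$

## B Supplement to Section 4

### B.1 Lower Bound via Euler Classes

*Proof of Lemma 4.1.* We use a Fourier coefficient, as in Burago et al. (2010, Proposition 4.4). Fix $j$, and write $u_1,\dots,u_r$ for the columns of $U$. For $(U,x)\in E$ with $x\in O_\alpha$, define

$$F_\alpha(U,x):=\int_0^{2\pi}\phi_\alpha(x,\ \cos\theta\,u_{2j-1}+\sin\theta\,u_{2j})\,e^{2\mathrm i\theta}\,d\theta .$$

Rotation through $\psi$ in the $j$th circle multiplies $F_\alpha$ by $e^{-2\mathrm i\psi}$. The other circles leave it unchanged.

Fix $(U,x)\in E$. Since $N<n-r$, inequality (4) gives an index $\alpha$ with $x\in O_\alpha$ and $\dim\mathcal B_\alpha(x)u_{2j}\ge2$. By items 1 and 3 of Lemma 3.4, the restriction of $\phi_\alpha$ to the circle above is $a\cos^4(\theta-\theta_0)$ with $a>0$. Hence

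$$F_\alpha(U,x)=\tfrac{\pi}{2}\,a\,e^{2\mathrm i\theta_0}\ne0.$$

Lemma 3.5 now gives a nowhere-zero equivariant map $(\widehat F_1,\dots,\widehat F_N):E\to\mathbb C^N$. This is a nowhere-zero section of the sum of $N$ copies of a complex line bundle over $E/T$ with Euler class $\pm2z_j$. The Euler class $(\pm2z_j)^N$ of the sum must vanish. Since coefficients are rational, $z_j^N=0$. $\square$

*Proof of Proposition 4.2.* We find a subspace of $E$ whose cohomology vanishes in a long range of degrees. We show that the vanishing persists after dividing by $T$, and then exhibit a nonzero class.

**Step 1: A range of vanishing cohomology.** Let $b$ be the odd number in $\{n-r-1,n-r\}$. The hypotheses give

$$b\ge D+1,\qquad b\ge3,\qquad 2N+d\le2b.$$

Embed $Y:=\mathrm{St}(2\ell+b,2\ell)$ in $\mathrm{St}(n,r)$ by $W\mapsto\operatorname{diag}(W,I_{r-2\ell})$, appending a zero row if necessary. The image is $T$-invariant. Let $E_Y\subseteq E$ be its preimage.

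Forgetting two columns at a time presents $Y$ as a tower of bundles with fibers $\mathrm{St}(b+2j,2)$, $j\in[\ell]$. Each fiber is the unit tangent bundle of the even-dimensional sphere $S^{b+2j-1}$. It is therefore a simply connected rational homology sphere of dimension $2b+4j-3\ge2b+1$. Hence $Y$ is simply connected, and $H^i(Y)=0$ for $0<i\le2b$.

The fiber of $E_Y\to Y$ is a $d$-dimensional manifold, so it has no cohomology above degree $d$. The Serre spectral sequence gives

$$H^i(E_Y)=0\qquad\text{for }d<i\le2b. \tag{5}$$

**Step 2: Dividing by one circle.** Let $E'\to E''$ be a principal circle bundle whose Euler class satisfies $z^N=0$. We claim that, for any integer $t\le d$,

$$H^i(E')=0\ \text{ for }t<i\le2b\quad\Longrightarrow\quad H^i(E'')=0\ \text{ for }t-1<i\le2b. \tag{6}$$

Consider the Gysin sequence

$$H^{i+1}(E')\longrightarrow H^i(E'')\xrightarrow{\ z\ }H^{i+2}(E'')\longrightarrow H^{i+2}(E').$$

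The middle map is injective for $t\le i\le2b-1$, and surjective for $t-1\le i\le2b-2$.

Since $(t+1)+2(N-1)\le2b-1$, multiplication by $z^N$ is injective on both $H^t(E'')$ and $H^{t+1}(E'')$. As $z^N=0$, both groups vanish. Surjectivity propagates the vanishing to all degrees from $t$ to $2b$. This proves (6).

**Step 3: Dividing by the torus.** Let $T_j$ be the product of the first $j$ circles, with $T_0$ trivial. The Euler class of $E_Y/T_{j-1}\to E_Y/T_j$ is the pullback of $z_j$, so its $N$th power vanishes. Starting from (5) and applying (6) a total of $\ell$ times, we obtain

$$H^i(E_Y/T)=0\qquad\text{for }d-\ell<i\le2b. \tag{7}$$

**Step 4: A surviving class.** Any $SO(r)$-orbit in $E$ gives a copy of $SO(r)/T$ in $E/T$. This is a closed orientable manifold of dimension $D-\ell$. Its rational cohomology ring is generated by the Euler classes of $SO(r)\to SO(r)/T$ (Borel, 1953), and these are the restrictions of the $z_j$. Its top cohomology class thus extends to $E/T$, so $H^{D-\ell}(E/T)\ne0$.

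Both $Y$ and $\mathrm{St}(n,r)$ are $(b-1)$-connected, so the pair $(\mathrm{St}(n,r),Y)$ is $(b-1)$-connected. Homotopy lifting for the bundles $E\to\mathrm{St}(n,r)$ and $E\to E/T$ gives the same connectivity for $(E,E_Y)$ and $(E/T,E_Y/T)$. Restriction from $E/T$ to $E_Y/T$ is therefore injective in degrees at most $b-1$.

Since $D-\ell\le b-1$, we conclude that $H^{D-\ell}(E_Y/T)\ne0$. By (7), this forces $D-\ell\le d-\ell$. $\square$

### B.2 Matching Horizontal Subspace Decompositions

We record two facts that follow from Section 2.

- Projection onto $\mathcal S(R)$ replaces $B_i$ by $B_iR$ and discards the other components. If mutually orthogonal projectors $R_j$ sum to $I$, then $\mathcal K$ and the $\mathcal S(R_j)$ form an orthogonal decomposition of the horizontal space.
- A change of representative by $W\in O(r)$ carries $\mathcal K$ to $\mathcal K$ and $\mathcal S(R)$ to $\mathcal S(W^\top RW)$. Hence these subspaces descend to $M$ whenever $R$ transforms as $W^\top RW$.

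*Proof of Proposition 4.3.* Both width claims follow from (2).

1. The $r$ subspaces are smooth and orthogonal, and they span the horizontal space. Uniform sampling gives (3) with $C^2=1/r$.

2. Put $p_j=\|v_j\|^2/r$ and $R_j=v_jv_j^\top/\|v_j\|^2$. A change of representative sends $v_j$ to $W^\top v_j$, so the rule descends. The expressions $p_j$ and $p_jR_j=v_jv_j^\top/r$ are smooth everywhere. Since $V^\top V=I$, we have $\sum_jp_j=1$ and $\sum_jp_jR_j=I/r$. The left side of (3) is therefore
$$\|\operatorname{Proj}_{\mathcal K}\xi\|^2+\frac1r\left(\|B_1\|_F^2+\|B_2\|_F^2\right)\ge\frac1r\|\xi\|^2.\qquad\square$$

## C Supplement to Section 5

### C.1 Lower Bound via Symmetry

*Proof of Proposition 5.2.* Write $q=\varrho(r)=2p^a$, and apply Lemma 3.4 with $k=q-1$.

Following Dol'nikov & Karasev (2011), split $\mathbb R^q$ into $p^a$ coordinate planes. Let $G\subseteq O(q)$ be generated by independent rotations of these planes and their cyclic permutation. This group is $p$-toral. It acts irreducibly, because the planes are pairwise non-isomorphic irreducible representations of its torus and are permuted transitively.

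Give the forms of degree $2q$ on $\mathbb R^q$ a $G$-invariant inner product. Let $\mathcal V$ be the orthogonal complement of the invariant forms.

For $W\in\mathrm{St}(n-r+q,q)$, put $U=\operatorname{diag}(W,I_{r-q})$ and $X=X(U)$, and let $\overline W$ consist of the first $q$ columns of $U$. The group $G$ acts freely by $W\mapsto Wg^{-1}$ and leaves $X$ unchanged. When $X\in O_\alpha$, let $F_\alpha(W)$ be the $\mathcal V$-component of the form

$$y\longmapsto\phi_\alpha(X,\overline Wy). \tag{8}$$

Each $F_\alpha$ is continuous and equivariant on its domain. Lemma 3.5 gives an equivariant map

$$(\widehat F_1,\dots,\widehat F_N):\mathrm{St}(n-r+q,q)\to\mathcal V^N.$$

The domain is $(n-r-1)$-connected, while $G$ and $\mathcal V^N$ depend only on $r$ and $N$. For large $n$, Theorem 5.1 provides a zero $W$. At this point, the form (8) is $G$-invariant for every $\alpha$ with $X\in O_\alpha$.

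Fix such an $\alpha$. By Lemma 3.4(2), the form vanishes at some $y\ne0$, and hence on the orbit of $y$. By irreducibility, this orbit contains a basis $y_1,\dots,y_q$. Taking $v=\overline We_1$, which does not depend on $\alpha$, we find

$$\dim\mathcal B_\alpha(X)v\le\sum_{j=1}^q\dim\mathcal B_\alpha(X)\overline Wy_j\le q(q-1)<r^2.\qquad\square$$

### C.2 An Equivariant Map of Degree Zero

Let $\mathcal W$ be the space of traceless real symmetric $t\times t$ matrices, and let $\Sigma$ be the unit sphere of $\mathcal W\oplus\mathrm i\mathcal W$. The group $O(t)$ acts on $\Sigma$ by conjugation.

The next lemma is an orthogonal-group analogue of Avvakumov et al. (2019, Lemma 10). We borrow from that work the use of binomial coefficients, and of a second copy of the representation to control signs.

**Lemma C.1.** *If $t\ge3$ is not of the form $2p^a$, there is an $O(t)$-equivariant map $g:\Sigma\to\Sigma$ of degree zero.*

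*Proof.* We follow three steps.

**Step 1: Euler characteristics.** There are finitely many integers $0<j_\nu<t$, with repetitions allowed, and signs $\epsilon_\nu\in\{\pm1\}$ such that

$$\sum_\nu\epsilon_\nu\,\chi(\mathrm{Gr}(t,j_\nu))=1. \tag{9}$$

For odd $t$, use $\chi(\mathrm{Gr}(t,1))=1$. Otherwise $t=2h$, where $h$ has at least two prime factors, and $\chi(\mathrm{Gr}(2h,2j))=\binom hj$. Given a prime $p$, let $p^a$ be the largest power of $p$ dividing $h$, with $a\ge0$. Then $p^a<h$, and Lucas's theorem gives $p\nmid\binom h{p^a}$. The numbers $\binom hj$, $0<j<h$, thus have greatest common divisor one, which gives (9).

**Step 2: The map.** Choose distinct angles $\theta_\nu\in[0,\pi)$, and set

$$\mathcal O_\nu:=\left\{e^{\mathrm i\theta_\nu}\frac{\Pi-(j_\nu/t)I}{\|\Pi-(j_\nu/t)I\|_F}:\ \Pi\text{ an orthogonal projector of rank }j_\nu\right\}.$$

These are disjoint orbits, and $\mathcal O_\nu\cong\mathrm{Gr}(t,j_\nu)$. Along each one, $y\mapsto\mathrm iy$ is an equivariant unit field that is tangent to $\Sigma$ and normal to the orbit.

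Choose disjoint invariant tubular neighborhoods, identified equivariantly with normal disc bundles. On the normal space at $y\in\mathcal O_\nu$, let $L_y$ be the identity if $\epsilon_\nu=1$, and the reflection reversing $\mathrm iy$ if $\epsilon_\nu=-1$. The fiberwise linear fields $w\mapsto L_yw$ define an equivariant tangent vector field $\zeta$ on these neighborhoods. It vanishes exactly on the orbits.

Let $\beta:\Sigma\to[0,1]$ be smooth and invariant, supported in the neighborhoods, and equal to one near the orbits. Define

$$g(y):=\frac{(2\beta(y)-1)\,y-\beta(y)\zeta(y)}{\|(2\beta(y)-1)\,y-\beta(y)\zeta(y)\|}.$$

The numerator never vanishes, because $\zeta(y)\perp y$ and $\zeta\ne0$ where $\beta=1/2$. The map $g$ is equivariant.

**Step 3: The degree.** On each orbit choose a vector field $\eta$ with nondegenerate zeros. It need not be equivariant. Lift it horizontally to the normal bundle using a linear connection. Multiply the lift by a cutoff that equals one near the orbit and is supported in the interior of $\{\beta=1\}$. Adding the result to $\zeta$ gives a field $\zeta'$.

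The zeros of $\zeta'$ are exactly those of the fields $\eta$. At each zero, $d\zeta'$ is block triangular with diagonal blocks $d\eta$ and $L_y$. By the Poincaré–Hopf theorem and (9), the indices of $\zeta'$ sum to one.

Replacing $\zeta$ by $\zeta'$ in the formula for $g$ gives a homotopic map $g'$, since the fields differ only where $\beta=1$. A point is fixed by $g'$ exactly when $\beta>1/2$ and $\zeta'=0$ there. The fixed points are thus the zeros of $\zeta'$, and at each of them $I-dg'=d\zeta'$. The Lefschetz formula yields

$$1+(-1)^{\dim\Sigma}\deg g=1,$$

so $\deg g=0$. $\square$

*Proof of Lemma 5.3.* Consider the bundle over $\mathrm{Gr}(m,t)$ whose fiber at $F$ consists of the pairs of traceless symmetric operators on $F$ with total norm one. Its fiber is $\Sigma$ and its structure group is $O(t)$. The map of Lemma C.1 therefore induces a fiberwise self-map $\hat g$, which is null-homotopic on each fiber by Hopf's degree theorem.

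We construct a section by the standard induction over a finite cell decomposition, starting with arbitrary values at the vertices. Suppose $\sigma$ is a section on one skeleton. Pull the bundle back to a cell of the next dimension and trivialize it orthogonally. On the boundary of that cell, $\hat g\circ\sigma$ factors through $g$, so it extends over the cell. Hence $\hat g\circ\sigma$ extends to the next skeleton. After finitely many steps we obtain two operator fields $H^1,H^2$ that are nowhere both scalar.

Let $\mu^j$ be the $\lceil t/2\rceil$th largest eigenvalue of $H^j$. The positive and negative parts of $H^j-\mu^jI$ are continuous PSD fields of rank at most $t/2$. They both vanish only where $H^j$ is scalar. These are the four required fields. $\square$

### C.3 Matching Horizontal Subspace Decompositions

**Lemma C.2.** *For $r\ge2$ and $s=r-\varrho(r)$, we have $s-1+r/2\le r-s$.*

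*Proof.* Let $h=\varrho(r)/2$, and let $h'$ be the least prime power greater than $h$. Then $r\le2h'-1$.

We have $6h'\le8h+5$. For $h\ge25$, this holds because there is a prime between $h$ and $6h/5$ (Nagura, 1952). For $h<25$, it is checked on consecutive terms of

$$1,2,3,4,5,7,8,9,11,13,16,17,19,23,25.$$

Therefore $3r\le8h+2$. Since $s=r-2h$, this says $4s-2\le r$, which is the claim. $\square$

*Proof of Proposition 5.4.* We construct PSD operator fields $K_1,\dots,K_{4s}$ on $\mathrm{Gr}(m,r)$, each of rank at most $r/2$, whose partial sums $H_i:=K_1+\dots+K_i$ satisfy

$$\operatorname{rank}H_{4j}\ge j\quad\text{everywhere, for }j=1,\dots,s. \tag{10}$$

Every integer $t$ with $\varrho(r)<t\le r$ satisfies the hypotheses of Lemma 5.3. Denote the resulting fields by $K^{(t)}_1,\dots,K^{(t)}_4$. For $j=1$, take $K_a=K^{(r)}_a$.

Suppose (10) holds for some $j<s$. Let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $H_{4j}(F)$. Where $\lambda_j>\lambda_{j+1}$, the spectral subspace $F'\subseteq F$ of the $r-j$ smallest eigenvalues depends continuously on $F$. There we set

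$$K_{4j+a}(F):=(\lambda_j-\lambda_{j+1})\,K^{(r-j)}_a(F'),\qquad a=1,\dots,4,$$

acting as zero on the orthogonal complement of $F'$. Where $\lambda_j=\lambda_{j+1}$, we set these fields to zero. They are continuous, because the fields $K^{(r-j)}_a$ are bounded.

If $\operatorname{rank}H_{4j}(F)=j$, then the gap is positive and $F'=\ker H_{4j}(F)$. At least one new field is nonzero on $F'$. The kernel of a sum of PSD operators is the intersection of their kernels, so the rank increases at such points and never decreases elsewhere. This proves (10) for $j+1$.

Now fix $F$, and let $i$ be the first index with $\operatorname{rank}H_i(F)\ge s$. By Lemma C.2, the rank $j$ of $H_i(F)$ satisfies

$$s\le j\le s-1+r/2\le r-s.$$

In particular $\lambda_j(H_i)>0=\lambda_{j+1}(H_i)$ at $F$. Hence the open sets

$$\Omega_{i,j}:=\{\lambda_j(H_i)>\lambda_{j+1}(H_i)\},\qquad1\le i\le4s,\quad s\le j\le r-s,$$

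cover $\mathrm{Gr}(m,r)$. There are at most $4sr$ of them.

By compactness, the largest of these eigenvalue gaps is bounded away from zero. We may therefore replace the $H_i$ by sufficiently close smooth operator fields, and the corresponding sets still cover. On $\Omega_{i,j}$, the spectral subspace of the $j$ largest eigenvalues is then smooth. Its dimension lies between $s$ and $r-s=\varrho(r)$. $\square$

*Proof of Proposition 5.5.* A change of representative sends $R_\nu$ to $W^\top R_\nu W$, so the subspaces descend to $M$ by Appendix B.2. The weighted projectors extend smoothly by zero, since $\psi_\nu$ is supported in $\Omega_\nu$.

Both $R_\nu$ and $I-R_\nu$ have rank at most $\varrho(r)$, which gives the width bound by (2). There are two subspaces for each of at most $4sr$ open sets. Each pair is an orthogonal decomposition of the horizontal space, so the left side of (3) equals

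$$\sum_\nu\frac{\psi_\nu(F)}2\,\|\xi\|^2=\frac12\|\xi\|^2.\qquad\square$$
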